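# Randomization Cannot Beat the Exponent 4/3 in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\mathbb R^2\to\mathbb R$ have $L$-Lipschitz gradient and initial gap at most $\Delta$, and put $q=\sqrt{\Delta L}/\varepsilon$. A randomized algorithm that sees gradients but no function values can find an $\varepsilon$-stationary point with $O(q^{4/3})$ queries. The best known lower bound was $\Omega(q)$. We prove that

$$q^{4/3-o(1)}$$

queries are necessary, which determines the planar exponent. The bound allows arbitrary adaptive queries that return every derivative of positive order. For smoothness of any order $r>1$, the same construction gives the optimal exponent $2r/(2r-1)$. It follows that function values save a polynomial factor for randomized algorithms in dimensions two and three. The proof builds a random function with no stationary point whose gradient is hard to distinguish from that of a periodic function. It combines Gaussian noise at many scales with a drainage network encoded by domino tilings.

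## 1 Introduction

Must an algorithm that cannot see function values pay the cost of reconstructing them? Write

$$q:=\frac{\sqrt{\Delta L}}{\varepsilon}. \tag{1.1}$$

Gradient descent uses $O(q^2)$ queries, and this is optimal for deterministic gradient-only methods even on the line. Randomization lowers the one-dimensional cost to $\Theta(q)$ (Chewi et al., 2023). That algorithm estimates no values: it looks for a sign change and bisects.

In the plane, $O(q)$ function values suffice (Hollender and Zampetakis, 2025). Li (2026) and Zhou et al. (2026) simulate the required values by randomized line integrals and obtain the exponent $4/3$. Li also proves that a single integral cannot be computed faster, and asks whether sharing information across scales could nevertheless bring the total down to $O(q)$.

The integration bound does not transfer directly. It uses random bumps, and bumps create stationary points. To remove them one must drain every pit through a descending channel. Such a channel is a path with little noise, along which integration is cheap. Our construction therefore follows one rule:

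*a quiet path must be as expensive to find as the integral it reveals.*

We refine a function repeatedly, dividing the length scale by $B$ and multiplying typical slopes by $\beta$. An old slope becomes a relative bias $1/\beta$, which takes $\beta^2$ noisy observations to detect. A channel hidden among $B$ positions takes $B$ observations to find. With $\beta^2\approx B$, after $K$ refinements,

$$\text{queries}\approx B^K,\qquad q^2\approx(B\beta)^K\approx B^{3K/2}. \tag{1.2}$$

Our main result makes this calculation rigorous. For every $\gamma>0$, a randomized algorithm limited to $q^{4/3-\gamma}$ gradient queries has worst-case success probability tending to zero.

Three ingredients are involved. A perfect matching of the square lattice records how valleys and ridges drain, and certifies that there is no stationary point. A random refinement makes this matching look like a fixed one outside thin hidden sets. Finally, an amortized count shows that what the algorithm learns shrinks by almost $\beta^2$ from each scale to the next coarser one.

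**Relation to low-dimensional stationarity.** The planar lower bounds of Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2025) hide the end of a descending path. They hold with value access, so they cannot exceed the value-query upper bound. The previous randomized gradient-only bound was the linear one of Chewi et al. (2023). Ou et al. (2027) study value-and-gradient queries in dimensions three and higher. We use their results only for comparison.

**Relation to tilings and hidden paths.** Encoding dual forests by a matching is Temperley's correspondence (Kenyon et al., 2000), and reading a perfect matching as the absence of critical cells is discrete Morse theory (Forman, 1998). We splice tilings with the height functions of Thurston (1990). Unpredictable paths are due to Benjamini et al. (1998) and were brought to this subject by Bubeck and Mikulincer. Resampling part of a hidden path appears in Aaronson (2006) and Ou et al. (2027). Iterated corrugation goes back to Nash (1954). Our contribution is a construction in which drainage and the noise that obstructs integration coexist without a loss in the exponent.

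**Scope.** We determine the exponent on $\mathbb R^2$ at constant success probability. A factor $q^{o(1)}$ remains between the bounds. We do not treat constrained domains or the dependence on a small failure probability.

**Organization.** Section 2 introduces discrete landscapes. Section 3 constructs one refinement, and Section 4 bounds the information that passes through it. Section 5 proves the lower bound. Section 6 discusses the mechanism and the remaining questions.

## 2 The oracle model and the drainage invariant

**Assumption 2.1 (Planar derivative-query model).** Fix $r>1$ and let $p=\lceil r\rceil-1$. The algorithm knows $x_0,L,\Delta,\varepsilon$.

- (A1) *Smoothness.* $\nabla^pf$ is Hölder of exponent $r-p$ with constant $L$.
- (A2) *Initial gap.* $f(x_0)-\inf f\le\Delta$.
- (A3) *Information.* A query reveals all existing derivatives of positive order at one point.
- (A4) *Accounting.* Only queries are charged. The algorithm succeeds if it queries a point with $\|\nabla f\|\le\varepsilon$.

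The scale-invariant parameter is $q_r=L^{1/r}\Delta^{1-1/r}/\varepsilon$, so $q_2=q$.

### 2.1 Landscapes

Lattice distances use the maximum norm. A point of $\mathbb Z^2$ is a *pit* if both coordinates are even, a *peak* if both are odd, and a *pass* otherwise. Pits and peaks are *sites*. Even rows and columns are *valley lines*, and odd ones are *ridge lines*.

**Definition 2.2 (Landscapes).** A landscape is a perfect matching $M$ of the square lattice together with a real function $H$ on the sites. If a site $z$ has partner $\bar z$, its successor is $z^+=2\bar z-z$, and the segment from $z$ to $z^+$ is an *arc*. Put $\sigma=-1$ on pits and their partners, and $\sigma=1$ elsewhere. The *drop* of the arc is

$$\sigma(z)\bigl(H(z^+)-H(z)\bigr).$$

Positive drops mean that pits lead downhill and peaks lead uphill. Arcs form no cycle: by Euler's formula, a cycle would enclose an odd number of lattice points, which would have to be matched among themselves.

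Each pass lies on exactly one arc. The two unit segments perpendicular to that arc at the pass are *spurs*. Arcs and spurs are called *links*, and they partition the unit segments. We extend functions from sites to passes by averaging along arcs. Let $\operatorname{osc}_vH$ be the oscillation of $H$ over the sites within distance $3$ of $v$.

**Lemma 2.3 (From a landscape to a smooth function).** *Fix $A\ge1$ and $\epsilon\in(0,1]$. One can assign to every landscape a function $f\in C^\infty(\mathbb R^2)$ such that:*

*(a) Near $x$, $\nabla f$ is determined by $M$ and the differences of $H$ within distance $3$ of the lattice point nearest to $x$.*

*(b) If $\operatorname{osc}H\le A$ everywhere, each derivative of positive order is bounded in terms of $A$ and its order, and $\sup|f|\le\sup|H|+O_A(1)$.*

*(c) If in addition all drops are at least $\epsilon$, then $\|\nabla f\|\ge\epsilon/40$ everywhere.*

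*Proof.* For $b\in\{1/8,1/4\}$, take a smooth symmetric step that is $0$ on $[0,b]$, is $1$ on $[1-b,1]$, and has positive derivative in between. Let $(\phi_v^b)_{v\in\mathbb Z^2}$ be the associated tensor-product partition of unity. At a site $z$, use coordinates $(x,y)$ in which $z=0$ and $z^+=(-2,0)$, and set

$$G_z=H(z)-\sigma(z)\frac{\epsilon}{10}(x+y^2).$$

Define $f=RP+G$, where $R=R(A)$ is large and

$$P=\sum_v\sigma(v)\phi_v^{1/8},\qquad G=\sum_z\bigl(\phi_z^{1/4}+\phi_{\bar z}^{1/4}\bigr)G_z .$$

Parts (a) and (b) follow because both sums use partitions of unity.

In a unit cell, $P$ is bilinear in the two step values $s,t$, measured from the pit. If the passes have signs $\sigma_1,\sigma_2$, then

$$P_s=(1-t)(1+\sigma_1)+t(1-\sigma_2),\qquad P_t=(1-s)(1+\sigma_2)+s(1-\sigma_1).$$

Both are nonnegative, so $P$ increases from valley lines toward ridge lines. They cannot vanish together for $0<s,t<1$. Along a side, the tangential derivative vanishes only if the side belongs to an arc. Hence $\nabla P$ vanishes only within $1/8$ of the arcs. For large $R$, compactness gives $\|\nabla f\|\ge1$ at distance at least $1/4$ from them.

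It remains to check the neighborhood of the arc leaving a pit $z$; peaks are symmetric. On $[-5/4,1/4]\times[-1/4,1/4]$ we have $G=G_z$. If $|y|\le1/8$, then $\partial_xP\ge0$ and $\partial_xf\ge\epsilon/10$. Otherwise $\operatorname{sgn}(y)\,\partial_yf\ge\epsilon/40$.

On $[-7/4,-5/4]\times[-1/4,1/4]$, $G$ is a convex combination of $G_z$ and $G_{z^+}$, and the weight of $G_z$ increases with $x$. There $G_z\ge G_{z^+}$, both have $x$-derivative at least $\epsilon/20$, and $\partial_xP\ge0$. Thus $\partial_xf\ge\epsilon/20$. ∎

### 2.2 Parameters and the invariant

Fix an integer $m\ge2$, put $K=m^2$, and let $B=9^g$ tend to infinity. Set

$$\ell=\log B,\quad \beta=B^{m/(2m+2)},\quad \nu=\beta^{-m}\ell^{-2},\quad \epsilon_k=B^{-4m}(\beta\ell)^{-k}. \tag{2.1}$$

Implied constants may depend on $m$ unless called absolute. All our matchings and height differences will be periodic, with period $B^{O(1)}$. Sums, cardinalities and independence refer to one period.

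We construct landscapes $(M_k,H_k)$ for $k=0,\dots,K$. Level $k$ has the following deterministic, or *public*, data:

- a matching $M_k^\circ$;
- a set of its arcs, called *shielded*;
- an *age* in $\{0,\dots,m-1\}$ for each row and column.

It also has a random set $Z_k$. A spur of $M_k$ is shielded if it avoids $Z_k$. Links that are not shielded are *bare*. The *layout* consists of $M_k$ and these labels. Shielded links will receive noise at the next level, and bare links will not.

The *weight* $w(e)$ of a link is the sum of $B^{\mathrm{age}}$ over the perpendicular lattice lines that meet it. The invariant is:

- (I1) $M_k=M_k^\circ$ outside $Z_k$, and shielded arcs avoid $Z_k$.
- (I2) $\operatorname{osc}H_k=O(1)$ everywhere.
- (I3) A shielded arc on a line of age $a$ has drop $\Theta(\beta^{-a})$.
- (I4) Every arc $e$ has drop at least $\epsilon_kw(e)$.

At level $0$, take period $100$ and match $(2i,j)$ to $(2i+1,j)$. All ages are $0$, no arc is shielded, and $Z_0=\emptyset$. The heights

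$$H_0(x,y)=-2\epsilon_0x \tag{2.2}$$

satisfy the invariant.

## 3 One refinement hides every quiet path

We pass from level $k$, called coarse, to level $k+1$, called fine. Statements about columns apply equally to rows.

### 3.1 Bands, routes and wires

Replace coarse column $i$, of age $a$, by a *band* of fine columns with offsets $0,\dots,W$, followed by $B-1$ further columns. If $a<m-1$, take $W=4B$ and give the last column of the band age $a+1$. If $a=m-1$, take $W=4B^m$. All other fine columns have age $0$. In both cases,

$$\sum_{\text{columns replacing }i}B^{\mathrm{age}}=O(B\cdot B^a). \tag{3.1}$$

Since $W+B$ is odd, even offsets in band $i$ have the parity of $i$.

Let $\pi$ collapse band $i$ to the coordinate $Bi$ and send the following columns to $Bi+1,\dots,Bi+B-1$. We identify coarse objects with their $B$-fold dilates in this collapsed lattice. *Collapsed distance* means distance after applying $\pi$. The *parent* of a fine point $v$ is the coarse point nearest to $\pi(v)$.

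The preimage of a coarse point is a *plateau*, that of an open coarse segment is a *strip*, and that of an open coarse cell is a *sector*. In a vertical strip, the rows with the parity of its coarse column are *turning rows*. Their number $(B-1)/2$ is even.

Suppose that we choose a *center* with even offsets in each plateau, and for each coarse segment a *route* joining its two centers. A vertical route runs monotonically along columns of even offset, and changes column only on turning rows. These choices turn a coarse matching into a fine one:

1. If the coarse segment is matched, pair all points of its route consecutively. Otherwise pair its interior points.
2. Cover the rest of each strip by transverse dominoes, and the rest of each plateau by horizontal dominoes.
3. Split each sector into $2\times2$ blocks, and cover them horizontally and vertically in a checkerboard pattern.

All the pieces involved have even lengths, so this is a perfect matching. The route of a coarse arc flows in the direction of that arc, and the route of a spur flows toward its site. In a sector, pits follow diagonal staircases to the valley sides, and peaks follow them to the ridge sides.

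**The public matching.** Put every center at offset $(0,0)$. Let every route be the *serpentine* that crosses the entire strip on each turning row, alternating between offsets $0$ and $W$. Each crossing is a *leg*. Applied to $M_k^\circ$, these choices define $M_{k+1}^\circ$.

**The wires.** For each coarse line, draw independent $\zeta_{ij}$ uniformly from $[0,1]$ and put

$$\xi(t)=\frac B2+\frac1{4(g+1)}\sum_{i=0}^g\sum_j\zeta_{ij}\bigl(9^i-|t-9^ij|\bigr)_+ .$$

The *wire* of that line runs along its band and, on the turning row with collapsed coordinate $t$, moves to offset $2\lfloor\xi(t)\rfloor$. Its offsets lie in $[B-2,2B]$. Since $\xi$ is $1/4$-Lipschitz, each sideways move has length at most $2$.

Suppose we redraw the coefficients of all tents supported in an interval $[t_-,t_+]$ of length at most $B$. A given point with collapsed coordinate $t\in[t_-,t_+]$ then lies within a fixed distance of the wire with probability

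$$O\left(\frac{\ell}{1+\min\{t-t_-,\,t_+-t\}}\right). \tag{3.2}$$

Indeed, when the minimum is large, one redrawn tent has value comparable to it at $t$.

Now put each center at the crossing of two wires. Route a bare segment along its wire. Route a shielded segment along the serpentine, except that at each end it follows the wire between the center and the nearest leg. Applied to $M_k$, these choices give a matching $M^\dagger$. The union of these routes is the *core*.

The matching $M^\dagger$ reveals on which side of a point the wire lies. The next lemma removes this information while keeping the core.

**Lemma 3.1 (Splicing).** *There is an absolute constant $D_0$ with the following property. Let $Z_{k+1}$ be the $D_0$-neighborhood of the parts of the wires in plateaus and bare strips. There is a matching $M_{k+1}$ such that:*

*(a) It agrees with $M^\dagger$ on the core and with $M_{k+1}^\circ$ outside $Z_{k+1}$.*

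*(b) The partner of a point depends only on the coarse layout within distance $3$ of its parent and on the wires within bounded collapsed distance.*

*(c) A path of arcs that avoids the core and the sectors has collapsed diameter bounded by an absolute constant.*

*Proof.* Regard lattice points as the squares of a checkerboard. A domino height function is an integer function on the corners, divisible by $4$ at a base corner, that changes by $1$ or $-3$ along each side traversed with black on the left. Up to adding multiples of $4$, such functions correspond bijectively to matchings, with $-3$ marking the sides covered by dominoes (Thurston, 1990). They are all congruent modulo $4$, so they are closed under minimum and maximum.

Let $h^\circ,h^\dagger$ represent $M_{k+1}^\circ,M^\dagger$, and let $\Gamma$ be the set of corners of wire squares. Charge $1$ for a step with black on the left and $3$ for its reverse, and let $\rho(u,v)$ be the least cost of a path. Then

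$$h^+(v)=\min_{u\in\Gamma}\bigl(h^\dagger(u)+\rho(u,v)\bigr),\qquad h^-(v)=\max_{u\in\Gamma}\bigl(h^\dagger(u)-\rho(v,u)\bigr)$$

are height functions. They satisfy $h^-\le h^\dagger\le h^+$, with equality on $\Gamma$.

The wires divide the plane into faces $F$, each containing one sector. On that sector the matchings agree, so $h^\dagger-h^\circ$ is a constant $c_F\in4\mathbb Z$. On $F\cup\Gamma$ put

$$h=\operatorname{median}(h^-,\,h^\circ+c_F,\,h^+).$$

These definitions agree on $\Gamma$ and give a height function. Let $M_{k+1}$ be its matching. Note that $h=h^\dagger$ on $\Gamma$ and wherever $h^\dagger=h^\circ+c_F$.

Along a straight line covered by no domino, a height function alternates between two values. Any corner of a strip or plateau in $F$, or on its bounding wires, is joined to the sector by at most two straight lines that stay at its collapsed position. Each line is covered by at most one domino of either matching. Block boundaries in the sector are not covered at all. So $h^\circ$ and $h^\dagger$ have absolutely bounded oscillation on $F$ and its boundary.

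For $v\in F$, the extrema defining $h^\pm(v)$ may be taken over the boundary of $F$, and $\rho$ is at least the distance. Therefore only corners of $\Gamma$ within bounded distance can affect the median. This proves (b), and shows that $h=h^\circ+c_F$ beyond a bounded distance from the wires.

In a shielded strip, (I1) implies that $M^\dagger$ and $M^\circ_{k+1}$ agree between the first and last legs, and on the core parts of those legs off the wire. This set is connected to both adjacent sectors, so $h=h^\dagger=h^\circ+c_F$ on it. This proves (a).

For (c), a path of large collapsed diameter must run along some strip for many rows. It cannot cross the core. In a bare strip, among any four consecutive rows, one of each parity is matched identically by $M^\dagger$ and $M^\circ_{k+1}$ from the left sector to the wire. The other two are matched identically on the right. On these half-rows $h=h^\dagger$. The path meets one of its own parity and is carried to the core or to the sector. In the interior of a shielded strip, every row either belongs to the core or leads to a sector. ∎

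Let the *wall* $\mathcal W_{k+1}$ be the $(D_0+10)$-neighborhood of all the wires. It does not depend on the coarse layout. It contains every link that meets $Z_{k+1}$, and outside it the fine layout is public.

### 3.2 Falls and heights

Fix absolute constants $D_1\gg D_0$ and $D_2\gg D_1$. On each collapsed coarse segment, mark *stations*, including both ends, with gaps between $D_1$ and $2D_1$.

In certain strips we choose one arc of the serpentine for each gap, within four rows of its middle, and call it a *fall*:

- For a spur of $M_k^\circ$, take the arc of a leg adjacent to offset $W$.
- For a shielded arc on a line of age $a<m-1$, take an arc in the last column of the band.
- For a shielded arc on a line of age $m-1$, fix a leg and choose uniformly among the $B^m$ arcs with offsets in $[W/2,W]$. These independent choices are the *hidden falls*.

The shielded fine arcs are the falls of the first two kinds and all arcs with an end in a sector. This set is public and avoids $Z_{k+1}$, so (I1) holds.

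On the collapsed lattice define

$$U=\frac B\beta\operatorname{Bil}(H_k)+B\operatorname{Tri}(\sigma)+\Xi. \tag{3.3}$$

Here $\operatorname{Bil}$ is bilinear interpolation on each coarse cell. $\operatorname{Tri}$ interpolates the coarse signs affinely on the two triangles cut by the pit–peak diagonal.

The noise $\Xi$ is a sum of independent Gaussian terms:

- Each shielded coarse segment contributes a bridge, with independent $N(0,\nu^2)$ increments conditioned to sum to zero. It is extended linearly to zero across the two adjacent cells.
- Each coarse cell contributes a sheet vanishing on its boundary. Its mixed second differences are independent $N(0,\nu^2/B)$ variables conditioned on zero row and column sums.

Thus $\Xi$ vanishes at coarse points and on bare links. Call the noise *good* if all its first differences are at most $\nu\ell$. They have variance $O(\nu^2)$, so the noise is good at every level except with probability $e^{-\Omega(\ell^2)}$.

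Each fine site receives an *address* $\operatorname{ad}(z)$ in the collapsed lattice and an offset $\kappa(z)$. We set

$$H_{k+1}(z)=U(\operatorname{ad}(z))+\kappa(z). \tag{3.4}$$

**Sites on the core.** Consider the route of a coarse link $e$, in the direction of flow. If $e$ is bare, the address of $z$ is the station nearest to $\pi(z)$. If $e$ is shielded, the address starts at the first station and advances by one station at each fall. Let $s(z)\in[0,1]$ be the position of the address as a fraction of $e$. Put

$$\kappa(z)=\sigma(z)\,\epsilon_{k+1}\bigl(c(z)-s(z)T_e\bigr).$$

The clock $c$ equals $0$ at the initial center and $T_e$ at the final center. At other sites it is defined as follows.

- If $e$ is bare, take $T_e=CBw(e)$ with $C$ large. Sum $B^{\mathrm{age}}$ over the perpendicular fine lines from the start of the first band to $z$, counting the line of $z$ by half. Multiply by $10$, and add $3$ if $z$ ends a sideways arc.
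- If $e$ is shielded, take $T_e=B^{3m}$. Let $c$ increase by exactly $w$ along each arc not touching a center. Normalize it to $T_e/3$ at a fixed middle site of the first serpentine, and to $2T_e/3$ on the second if there is one.

In both cases $c$ increases by at least $w$ along every arc. This follows from (3.1) in the first case. In the second, the route has total weight $O(B^{m+1})$.

**Sites off the core.** Let $n(z)$ count the arcs with exactly one end in a sector on the path from $z$ to the core.

- If $z$ is in a sector, put $\operatorname{ad}(z)=\pi(\bar z)$ and $\kappa(z)=-\sigma(z)D_2n(z)$.
- If $z$ is outside the sectors and $z^+$ is in one, use the station nearest to $\pi(z)$ and the same formula for $\kappa$.
- Otherwise put $\operatorname{ad}(z)=\operatorname{ad}(z^+)$. Choose $\kappa(z)$ to make the drop $1$ if the arc is shielded, and $\epsilon_{k+1}w$ if it is bare.

**Lemma 3.2 (Refinement preserves the invariant).** *The heights (3.4) are well defined, and:*

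*(a) $|\operatorname{ad}(z)-\pi(z)|$ and $|\kappa(z)|$ are $O(1)$. The address and offset depend only on the coarse layout within distance $5$ of the parent and on the wires and hidden falls within bounded collapsed distance.*

*(b) A bare link avoiding $Z_{k+1}$ is either a hidden fall or an arc whose drop is $\epsilon_{k+1}w$ for every $U$.*

*(c) If $v\in Z_{k+1}$, the sites within distance $3$ of $v$ have their addresses at the parent of $v$ or on bare segments incident to it.*

*(d) With good noise, (I2) at level $k$ implies (I2) at level $k+1$. The same holds for the whole invariant.*

*Proof.* Follow a pit; peaks are symmetric. From a sector it reaches a valley strip. Outside the sectors, it reaches the core or a sector within bounded collapsed distance, by Lemma 3.1(c) and the absence of cycles. No domino crosses a sector boundary, so a pit can enter a sector only from a ridge strip.

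A path that has left a sector can therefore reenter one only within bounded distance of a coarse pass. Boundedly many staircases start there, they end near the same pass, and none is used twice. Hence every path reaches the core, and $n=O(1)$. Away from coarse passes, $n=1$ in sectors, while in bands $n$ is $0$ or $2$ according to the initial portion of the path. So $n$ is locally determined. The terms involving $\epsilon_{k+1}$ are $O(\epsilon_{k+1}B^{3m})=O(B^{-m})$. This proves (a).

Part (b) follows from the definitions, since centers and bare routes lie in $Z_{k+1}$.

For (c), each of these sites takes its address from a core site, or from a site about to enter a sector, at absolutely bounded collapsed distance. If that site lies in a shielded strip, it is within absolutely bounded distance of an end. Since $D_1$ is large, its address is then that coarse point.

For (d), good noise and (I2) give $U$ first differences at most $3$. By (a), (I2) is preserved. Now assume the whole invariant, and consider the three kinds of arcs.

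*Arcs meeting a sector.* Consecutive passes on a staircase are diagonal neighbors. Arcs inside a sector therefore have drop $2+o(1)$. Every site satisfies

$$H_{k+1}(z)=U(\pi z)-\sigma(z)D_2n(z)+O(D_1),$$

with an absolute constant. An arc entering or leaving a sector thus has drop $D_2+O(D_1)=\Theta(1)$. All these arcs lie on lines of age $0$.

*Arcs on a bare route.* Here $U$ is affine. Its total drop $G_e$ is at least $(B/\beta)\epsilon_kw(e)$ for an arc and at least $B$ for a spur. In either case $G_e\ge\epsilon_{k+1}T_e$. A fine arc has drop

$$\bigl(s(z^+)-s(z)\bigr)(G_e-\epsilon_{k+1}T_e)+\epsilon_{k+1}\bigl(c(z^+)-c(z)\bigr)\ge\epsilon_{k+1}w.$$

*Remaining arcs.* Those that are not falls satisfy (I4) by construction. A fall belonging to a public spur has drop $\Theta(1)$ if it is on the core, and $1$ otherwise. Along a shielded coarse arc of age $a$, $U$ has slope $\Theta(\beta^{-a-1})$, because $\nu\ell=o(\beta^{-m})$. Its falls have drops of that order. This proves (I3) and (I4), and shows that hidden falls have drop $\Theta(\beta^{-m})$. ∎

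## 4 Few queries reveal few hidden objects

Fix a deterministic algorithm making $N\le B^{O(1)}$ queries. Strengthen its oracle to return all the level-$K$ data in Lemma 2.3(a). Given the wires and hidden falls, the answers are affine in the Gaussian noise.

We use the following bookkeeping, which the algorithm does not see. Put

$$\theta=\nu^2\beta^{-2}\ell^{-6}=B^{-m}\ell^{-10},$$

and give each point of each level an independent threshold, uniform on $(0,\theta)$. For the queries made so far, define these objects from level $K$ down to level $0$:

- The *load* $\mu_K(v)$ counts the queries whose nearest lattice point is within distance $3$ of $v$. For $k<K$,
$$\mu_k(v)=\beta^{-2}\sum_{v':\,|\operatorname{parent}(v')-v|\le10}\lambda_{k+1}(v').$$
- A *contact* is a point of $Y_{k+1}\cap\mathcal W_{k+1}$. The set $Y_k$ consists of the points whose load has reached their threshold and, for $k<K$, those within distance $10$ of the parent of a contact.
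- A hidden fall of level $k$ is *found* if it meets $Y_k$. The function $\lambda_k$ is $\mu_k$ plus a unit mass at the midpoint of each found fall.
- $X_k=\{v:\lambda_k(v)\ge1\}$.

Informally, the layout may be known on $Y_k$, and exact height differences may be known on $X_k$. These objects grow with time. As functions of the queries, they do not depend on the wires of levels at most $k$. Moreover, $\mu_k$ and $Y_k$ do not depend on the hidden falls of level $k$.

We write $|\lambda_k|$ for total mass. An error $e^{-\Omega(\ell^2)}$ is *negligible*; it remains so after summing $B^{O(1)}$ terms. We write $x\preceq y$ if $x\le(1+o(1))y$ plus a negligible error.

### 4.1 Changing the function without changing the answers

A perturbation $\delta$ of the level-$k$ heights is *admissible* if $\operatorname{osc}_v\delta=0$ on $X_k$ and its increment vanishes along every bare link meeting $Y_k$. Its energy is

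$$\mathcal E_k(\delta)=\sum_v\lambda_k(v)(\operatorname{osc}_v\delta)^2.$$

**Lemma 4.1 (Noise absorbs an admissible perturbation).** *Fix the wires, hidden falls, thresholds, $H_k$ and $\delta$. Let $E$ be determined by the first $T$ answers. Suppose that on $E$, after $T$ queries, $\delta$ is admissible with energy $O(\nu^2\ell^{-4})$. Then, over the noise of levels above $k$,*

$$\mathbb P_{H_k}(E)\preceq\mathbb P_{H_k+\delta}(E).$$

*Proof.* Fix queries for which $\delta$ is admissible. We first construct a shift of the standardized noise, with squared norm $O(\nu^{-2}\mathcal E_k(\delta))$, that cancels the effect of $\delta$ on every answer. For $k=K$ no shift is needed. Otherwise we pass to the next level.

*Flattening.* The perturbation adds $u=(B/\beta)\operatorname{Bil}(\delta)$ to (3.3). Let $S$ be a union of bounded squares around $\pi(X_{k+1})$, large enough to contain the addresses of all sites within distance $3$ of $X_{k+1}$.

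For a coarse cell $Q$, let $t_Q$ count the points of $X_{k+1}$ with parent within distance $3$ of a corner. Let $s_Q$ be $\beta^{-1}$ times the oscillation of $\delta$ on the corners. Admissibility has two consequences:

- If $t_Q\ge1$, the corners lie in $Y_k$, so $u$ is constant on each bare side of $Q$.
- If $t_Q\ge\beta^2$, they lie in $X_k$, so $u$ is constant on $Q$.

For a set $I$ of $o(B)$ unit steps, let $\tau_I:[0,B]\to[0,B]$ be the nondecreasing surjection that is flat on $I$ and has constant slope elsewhere. Then $\sum(\tau_I'-1)^2=O(|I|)$.

On each coarse segment where $u$ is not constant, compose it with $\tau_I$, where $I$ is the projection of the part of $S$ in the two adjacent cells. This is possible because $|I|=O(t_Q)=O(\beta^2)=o(B)$. Bare segments are unchanged.

Denote the resulting bottom, top, left and right values on $Q$ by $u_b,u_t,u_l,u_r$. If $u$ is constant on $Q$, keep it. Otherwise let $\tau_1,\tau_2$ flatten the two projections of $S\cap Q$, and use the standard Coons interpolation

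$$\tilde u=\Bigl(1-\frac{\tau_2(y)}B\Bigr)u_b(x)+\frac{\tau_2(y)}Bu_t(x)+\Bigl(1-\frac{\tau_1(x)}B\Bigr)u_l(y)+\frac{\tau_1(x)}Bu_r(y)-u(\tau_1(x),\tau_2(y)).$$

This has the prescribed boundary values and slope $O(s_Q)$. It is constant on each square of $S$.

*The size of the shift.* Put $\psi=\tilde u-u$. It vanishes at coarse points and on bare segments, so it is a possible shift of $\Xi$. Its squared first differences on $\partial Q$ sum to $O(t_Qs_Q^2)$.

Its mixed second difference is a sum of boundedly many terms, each a coefficient $O(s_Q/B)$ times $\tau_I'(x)\tau_{I'}'(y)-1$. Their squares sum to $O(t_Qs_Q^2/B)$. The same bound holds after subtracting the linear extensions of the boundary values. The standardized shift therefore has squared norm

$$O\Bigl(\nu^{-2}\sum_Qt_Qs_Q^2\Bigr)=O\bigl(\nu^{-2}\mathcal E_k(\delta)\bigr).$$

*The remaining perturbation.* After this shift, the fine heights change by $\delta'=\tilde u\circ\operatorname{ad}$. We have

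$$\operatorname{osc}_v\delta'=O(\beta^{-1})\operatorname{osc}_{\operatorname{parent}(v)}\delta,$$

so $\mathcal E_{k+1}(\delta')=O(\mathcal E_k(\delta))$. Its oscillation vanishes on $X_{k+1}$.

Consider a bare link meeting $Y_{k+1}$. If it avoids $Z_{k+1}$, Lemma 3.2(b) gives zero increment unless it is a hidden fall. In that case it is found, and its midpoint lies in $X_{k+1}$. If it meets $Z_{k+1}$, it contains a contact. Then $\tilde u=u$ is constant on the bare segments around its parent, and Lemma 3.2(c) gives zero increment. Thus $\delta'$ is admissible, and induction completes the shift.

*Adaptivity.* Orthogonalize the observed linear functionals of the noise in the order they are queried. Under $H_k$, the resulting innovations $g_i$ are conditionally standard normal. Adding $\delta$ gives them predictable means $b_i$. As long as a canceling shift exists, $\sum b_i^2$ is the least squared norm of such a shift.

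Stop before the first query for which there is no canceling shift of squared norm at most $C\ell^{-4}$. For large $C$, this does not happen within $T$ queries on $E$. The stopped likelihood ratio is

$$\exp\Bigl(\sum b_ig_i-\tfrac12\sum b_i^2\Bigr).$$

The exponential martingale inequality bounds $\mathbb P(\sum b_ig_i<-1/\ell)$ by $e^{-\ell^2/(2C)}$. Outside this event the ratio is at least $1-o(1)$. ∎

Moving a wire also changes the layouts at all finer levels. We compare these one level at a time.

**Lemma 4.2 (Moving an untouched wire).** *Fix two choices of all wires and hidden falls that differ only on one piece of a level-$k$ wire. Let $V$ contain all level-$k$ points within a sufficiently large constant collapsed distance of that piece. Let $E$ be determined by the thresholds and the first $T$ answers. Suppose that on $E$, after $T$ queries,*

$$Y_k\cap V\cap(\mathcal W_k\cup\mathcal W_k')=\emptyset,\qquad \lambda_k(V)\le\beta^2\theta.$$

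*Then $\mathbb P(E)\preceq\mathbb P'(E)$.*

*Proof.* Put $V_k=V$ and $\Omega_k=V\cap(\mathcal W_k\cup\mathcal W_k')$. For $j\ge k$, let $V_{j+1}$ consist of the points with parent within distance $10$ of $\Omega_j$, and put $\Omega_{j+1}=V_{j+1}\cap\mathcal W_{j+1}$. By Lemma 3.1, the level-$j$ layouts differ only in $\Omega_j$.

On $E$, each $\Omega_j$ misses $Y_j$. Indeed, a point of $\Omega_{j+1}\cap Y_{j+1}$ would be a contact and would put a point of $\Omega_j$ in $Y_j$.

Given everything but the level-$j$ thresholds, $Y_j$ misses $\Omega_j$ with probability at most $\exp(-\mu_j(\Omega_j)/\theta)$. At negligible cost, we may therefore add to $E$ the conditions $\mu_j(\Omega_j)\le\theta\ell^2$. Then

$$\lambda_j(V_j)\le\beta^2\theta\ell^2=\nu^2\ell^{-4}\qquad(k\le j\le K). \tag{4.1}$$

In particular, $V_j$ contains no point of $X_j$ and no found fall.

Couple the noise by drawing a bridge for every segment and using it when the segment is shielded. Hybrid $j$ computes heights by the primed formulas through level $j$ and by the unprimed formulas afterward. It reports the unprimed final matching.

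Condition on good noise through level $j$. The level-$j$ heights of hybrids $j-1$ and $j$ differ by some $\delta_j$. By Lemma 3.2(a) and (d), its oscillation is $O(1)$, and every link on which it has nonzero increment lies in $V_j$, as does the support of its oscillation. By (4.1), its energy is $O(\nu^2\ell^{-4})$.

It is also admissible. A bare link in $V_j$ that meets $Z_j$ or $Z_j'$ lies in $\Omega_j$ and so misses $Y_j$. Any other bare link has the same drop under both formulas by Lemma 3.2(b), or is a hidden fall that has not been found.

Lemma 4.1 now compares consecutive hybrids. Hybrid $k-1$ is the unprimed oracle. Hybrid $K$ gives the primed answers on $E$, since $\Omega_K$ misses $Y_K$. ∎

### 4.2 Counting discoveries

In this subsection, all bookkeeping is evaluated after $N$ queries unless another time is specified.

**Lemma 4.3 (Hidden falls).** *Up to negligible error, the expected number of found falls at level $k$ is*

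$$O\bigl(\ell^8\,\mathbb E|\mu_k|+B^{-m}\,\mathbb E|Y_k|\bigr).$$

*Proof.* Fix a leg carrying a hidden fall $e$. Let $\Lambda$ be its $3$-neighborhood, and let $e'$ be an independent copy of $e$. Let $E_T$ be the event that:

- after $T$ queries, $Y_k$ misses both arcs and $\mu_k(\Lambda)\le\ell^{-8}$;
- query $T+1$ makes $Y_k$ meet $e$.

Given the hidden choices and thresholds, this event is determined by the first $T$ answers.

Condition on good noise through level $k$. Moving the fall from $e$ to $e'$ leaves the layout unchanged. It adds a constant $O(\beta^{-m})$ to the sites between them. The spurs along that part of the leg are shielded, so the only bare links affected are $e$ and $e'$. On $E_T$, this perturbation is admissible with energy $O(\beta^{-2m}\ell^{-8})=O(\nu^2\ell^{-4})$.

Apply Lemma 4.1 and sum over $T$. With subscripts denoting the true fall,

$$\mathbb P_e(e\text{ is found})\preceq\mathbb P_e\bigl(\mu_k(\Lambda)>\ell^{-8}\bigr)+\mathbb P_e(e'\text{ meets }Y_k)+\mathbb P_{e'}(e\text{ meets }Y_k).$$

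In each of the last two terms the tested arc is independent of the run. Each is at most $2B^{-m}\mathbb E|Y_k\cap\Lambda|$. Apply Markov's inequality to the first term and sum over the disjoint sets $\Lambda$. ∎

An algorithm that has touched a wire can easily touch it again nearby. We therefore count the distance gained by contacts.

**Lemma 4.4 (Wires).** *For $k<K$, up to negligible error,*

$$\mathbb E|Y_k|=O\bigl(\theta^{-1}\mathbb E|\mu_k|+\ell^5B^{-1}\mathbb E|Y_{k+1}|\bigr).$$

*Proof.* The thresholds contribute at most $\mathbb E|\mu_k|/\theta$ points in expectation. To count the others, call the points of $Y_{k+1}$ *tests*. Order them by time of entry, breaking ties by a fixed rule. All distances below are collapsed.

For a contact $y$, let $d(y)$ be its distance to the earlier contacts, capped at $B$. Call a test *light* if its parent had load below $\theta$ just before the query that created it.

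Draw a square of radius $12B$ around each contact. The square of $y$ adds area $O(Bd(y))$ to the preceding ones. The squares of contacts that are not light cover total area $O(B^2|\mu_k|/\theta)$. Each coarse point added by a contact accounts for area $B^2$ of the union. It therefore suffices to prove

$$\mathbb E\sum_{\text{light contacts }y}d(y)=O\bigl(\ell^5\,\mathbb E|Y_{k+1}|\bigr). \tag{4.2}$$

Fix a power of two $d\le B$, and consider light contacts with $d\le d(y)<2d$. Call $y$ *crowded* if at least $d/\ell^4$ tests up to and including $y$ lie at distance less than $d$ from it. The contacts under consideration are $d$-separated, so each test is counted $O(1)$ times. Crowded contacts therefore contribute $O(\ell^4|Y_{k+1}|)$.

Now let $y$ be an uncrowded test in the band of a given coarse line, at coordinate $t$. Necessarily $d>\ell^4$. Let $t_i$ be the coordinates of the earlier tests in this band at distance less than $d$. By averaging, there are integers $t_-\in[t-d/2,t-d/4]$ and $t_+\in[t+d/4,t+d/2]$ such that

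$$\sum_i\left(\frac1{1+|t_i-t_-|}+\frac1{1+|t_i-t_+|}\right)=O(\ell^{-3}).$$

Choose them by a fixed rule depending only on the list of tests.

Fix the line, the index of $y$, the query $T+1$ that creates it, and the pair $t_\pm$. Let $A$ be the event that a light uncrowded test with these data exists. Let $A^*\subset A$ be the event that it also lies in the wall around this line's wire $\xi$ and has $d(y)\ge d$.

Obtain $\xi'$ by redrawing the tents supported in $[t_-,t_+]$. On $A^*$, no earlier test at distance less than $d$ lies in the original wall. By (3.2), the same holds for the new wall with probability $1-O(\ell^{-2})$. Lightness gives the load bound required by Lemma 4.2, which we apply at level $k+1$ after $T$ queries. Hence

$$\mathbb P_\xi(A^*)\preceq\mathbb P_{\xi'}\bigl(A,\ y\text{ lies in the wall around }\xi\bigr)=O(\ell/d)\,\mathbb P(A).$$

The last step uses (3.2) again: the replaced coefficients of $\xi$ are independent of the run with $\xi'$.

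Sum over the fixed data. Each test lies in at most two bands, so the expected number of uncrowded contacts at this scale is $O((\ell/d)\mathbb E|Y_{k+1}|)$. They contribute $O(\ell\,\mathbb E|Y_{k+1}|)$. Summing over the $O(\ell)$ values of $d$ proves (4.2). ∎

## 5 The lower bound in the plane

**Theorem 5.1 (Randomized derivative-only lower bound).** *Fix $r>1$ and $\gamma>0$. For all $x_0,L,\Delta,\varepsilon$ with $q_r$ sufficiently large, there is a distribution on periodic $C^\infty$ functions satisfying Assumption 2.1 with the following property. Every randomized adaptive algorithm making at most*

$$q_r^{\frac{2r}{2r-1}-\gamma} \tag{5.1}$$

*queries succeeds with probability $o(1)$ as $q_r\to\infty$, uniformly over algorithms. For Lipschitz gradients, (5.1) is $q^{4/3-\gamma}$.*

*Proof idea.* Starting from the tilted heights (2.2) produces a function with no small gradient. Starting from zero heights produces a bounded periodic function. Too little load reaches level $0$ for the algorithm to tell them apart.

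*Proof.* Fix the algorithm's random seed, and give it $N=\lfloor\beta^{2K}B^{-m-1}\rfloor$ queries.

*Two functions.* Perform $K$ refinements starting from (2.2), and apply Lemma 2.3 with $\epsilon=\epsilon_K$. Call the result $f_{\rm tilt}$. With good noise,

$$\|\nabla f_{\rm tilt}\|>\varepsilon_*:=\epsilon_K/50\quad\text{everywhere}.$$

Define $f_{\rm flat}$ by the same formulas, starting from $H_0=0$. This function is periodic. With good noise, Lemma 3.2(d) still gives (I2), so each derivative of positive order is $O(1)$. In particular, (A1) holds with a constant $L_*=O_{m,r}(1)$. Moreover,

$$\max|H_{k+1}|\le\frac B\beta\max|H_k|+O(B),$$

so the oscillation of $f_{\rm flat}$ is at most $\Delta_*=O(B(B/\beta)^K)$.

*The load at level zero.* Run the algorithm on the tilted construction, and put $\Phi_k=\mathbb E|\lambda_k|+\theta\,\mathbb E|Y_k|$. By definition, $\mathbb E|\mu_k|=O(\beta^{-2}\Phi_{k+1})$. Since $\ell^5/B\le\beta^{-2}$, Lemma 4.4 gives the same bound for $\theta\,\mathbb E|Y_k|$. Since $B^{-m}=\theta\ell^{10}$, Lemma 4.3 then gives, up to negligible errors,

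$$\Phi_k=O(\ell^{10}\beta^{-2}\Phi_{k+1}),\qquad \Phi_K=O(\ell^{10}N). \tag{5.2}$$

Thus $\Phi_0=O(\ell^{10(K+1)}B^{-m-1})=o(\theta)$. With probability $1-o(1)$, we have $Y_0=\emptyset$ and $|\lambda_0|<\theta$.

*Removing the tilt.* Let $E$ be the event that these two conditions hold and that every queried gradient has norm greater than $\varepsilon_*$. Its probability under the tilted construction is $1-o(1)$. On $E$, the perturbation $-H_0$ is admissible with energy $O(\theta)$. Lemma 4.1 shows that $E$ has probability $1-o(1)$ under the flat construction as well.

Conditioning on good noise changes this probability negligibly. The estimates are uniform in the algorithm, so we may average over its seed.

*The exponent.* Since $K=m^2$ and $\log_B\beta=\frac12-\frac1{2m+2}$, there is an absolute constant $C$ such that, for large $B$,

$$N\ge B^{K-Cm},\qquad \frac{L_*^{1/r}\Delta_*^{1-1/r}}{\varepsilon_*}\le B^{(1-\frac1{2r})K+Cm}.$$

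Take the largest $B=9^g$ for which the last expression is at most $q_r$. Rescale the argument and values of $f_{\rm flat}$ to turn $L_*,\Delta_*$ into $L,\Delta$. The accuracy $\varepsilon_*$ becomes at least $\varepsilon$. As $m\to\infty$, the ratio of the two displayed exponents tends to $2r/(2r-1)$. Choosing $m$ large in terms of $r$ and $\gamma$ proves the theorem. ∎

### 5.1 Matching upper bounds and the value of function values

We combine the theorem with four known upper bounds, each at constant success probability:

- For $r=2$, $O(q^{4/3})$ gradient queries suffice in the plane. This also holds in expectation with zero error (Li, 2026, Theorems 5.1 and 5.3).
- For fixed $r>1$, $L$ and $\Delta$, $\widetilde O(\varepsilon^{-2r/(2r-1)})$ gradient queries suffice in the plane (Zhou et al., 2026, Theorem 4.1).
- For $r=2$, $O(q)$ value queries suffice deterministically in the plane (Hollender and Zampetakis, 2025, Theorem 4.1).
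- For $r=2$, $\widetilde O(q^{(\sqrt{13}-1)/2})$ value-and-gradient queries suffice in expectation on $\mathbb R^3$ (Ou et al., 2027, Theorem 4).

**Corollary 5.2 (The planar exponent).** *For every $r>1$, the randomized gradient-only query exponent in the plane is $2r/(2r-1)$. For Lipschitz gradients it is $4/3$, both at constant error and for the expected cost at zero error.*

*Proof.* Combine Theorem 5.1 with the first two upper bounds. For expected cost, truncate the algorithm at a constant multiple of its worst-case mean and apply Markov's inequality. ∎

**Corollary 5.3 (Function values give a polynomial speedup).** *For Lipschitz gradients in dimensions two and three, randomized gradient-only search needs polynomially more queries than search with values and gradients.*

*Proof.* The hard functions extend to $\mathbb R^3$ by ignoring the third coordinate. Both $1$ and $(\sqrt{13}-1)/2\approx1.303$ are smaller than $4/3$. ∎

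## 6 What the recursion reveals

The recurrence (5.2) accounts for three sources of information, listed in Table 1.

**Table 1: Three ways to learn about the coarser level.**

| Source | Obstruction | Cost, up to logarithms |
|---|---|---|
| Averaging slopes | Gaussian bridges and sheets | $\beta^2$ fine load per unit of coarse load |
| Locating or following a wire | Displacements at every scale | $B$ fine tests per coarse point |
| Reading a hidden fall | A leg with $B^m$ candidate arcs | $B^m$ tests per unit of load |

**Why lines have ages.** A shielded arc is hidden only after $m$ refinements. Its drop is then of order $\beta^{-m}$, and the noise must be smaller still. An exact observation is consequently worth about $\beta^{2m+2}$ tests, while a hidden fall costs $B^m$. Equating these gives (2.1). Hiding every fall immediately would force $\beta^4\le B$, too small to improve on the linear bound. The delay spreads that loss over $m$ levels.

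**What the result changes.** Sharing gradients across scales, replacing the trapping certificate, and querying higher derivatives cannot improve the planar exponent. Randomized line integration already attains it. Dimension one is different because a single sign change certifies a stationary point there. In the plane, slopes can change sign at every scale while all the resulting valleys drain.

Three questions remain.

1. **Is the complexity $\Theta(q^{4/3})$?** Our argument leaves room for a subpolynomial saving.
2. **Is $\varepsilon^{-2/3}$ optimal on the unit square?** Zhou et al. (2026) attain this exponent with gradients alone. Our comparison uses a function with no stationary point, which cannot exist on a compact domain.
3. **What are the gradient-only exponents in dimensions three through five?** From dimension six onward the exponent is $2$ even with values (Ou et al., 2027). In dimension three, Corollary 5.3 shows that the two oracles have different exponents.

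**Conclusion.** Up to a factor $q^{o(1)}$, finding a stationary point from gradients in the plane costs as much as estimating one line integral at the initial scale.

## References

- S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4):804–824, 2006.
- I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 26(3):1198–1211, 1998.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *Conference on Learning Theory*, 2020.
- S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In *Algorithmic Learning Theory*, 2023.
- R. Forman. Morse theory for cell complexes. *Advances in Mathematics*, 134:90–145, 1998.
- A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Mathematical Programming*, 2025. arXiv:2310.09157.
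- R. Kenyon, J. Propp, and D. Wilson. Trees and matchings. *Electronic Journal of Combinatorics*, 7:R25, 2000.
- X. Li. Randomization beats gradient descent in the plane. Preprint, 2026.
- J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.
- W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
- W. Thurston. Conway's tiling groups. *American Mathematical Monthly*, 97:757–773, 1990.
- S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3(1):60–80, 1993.
- H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
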